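\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\H{\mathcal H}
\def\G{\mathcal G}
\def\U{\mathcal U}
\def\K{\mathcal K}
\def\bH{\mathbf H}
\def\E{\mathbf E}
\def\I{\mathbb I}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Estimating the telescope distance between time series:\\
a criterion and the exact error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The telescope distance of Ryabko and Mary turns binary classifiers into a tool for comparing stationary ergodic time series. Its empirical estimate is known to be consistent for VC classes and, more generally, for universal Glivenko--Cantelli classes. We give a necessary and sufficient condition for consistency, and prove that when it fails no estimator of any kind is consistent, even on independent B-processes. For arbitrary bounded separable classes we determine the smallest achievable asymptotic error exactly, and show that it is attained by subtracting a constant from the empirical estimate. For Gaussian-kernel halfspaces no estimator has a smaller worst-case error than one that ignores the data. In contrast, under strong mixing at an unknown rate the distance can always be estimated.
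\end{abstract}

\section{Introduction}
A classifier that tells two samples apart is evidence that they come from different sources. Ryabko and Mary \cite{RM12,RM13} developed this observation into a reduction of several time-series problems to binary classification. For each $k$ one fixes a set $\H_k$ of classifiers acting on $k$ consecutive observations, and measures how well the best of them separates two process distributions. A weighted sum of these quantities is the {\em telescope distance} $D_\bH$. The reduction rests on Theorem~1 of \cite{RM12}: if the $\H_k$ are separable sets of indicator functions of finite VC dimension, then the empirical distance $\hat D_\bH$ converges to $D_\bH$ for all stationary ergodic distributions.

This condition is only sufficient, and it concerns only one estimator. It excludes, for example, halfspaces for the Gaussian kernel, which is the kernel used in the experiments of \cite{RM12}. With i.i.d.\ data such a restriction is easily removed, by letting the set of classifiers grow slowly with the sample. One may hope that some form of regularization would do the same for ergodic data.

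In this work we determine, for all separable sets $\H_k$ of $[0,1]$-valued functions on a standard Borel domain, whether and how well $D_\bH$ can be estimated. Theorem~\ref{th:crit} gives a combinatorial condition that is equivalent both to the consistency of $\hat D_\bH$ and to the existence of {\em any} consistent estimator. Thus regularization cannot help. Theorem~\ref{th:exact} is the quantitative form of this fact. It gives a formula for the worst-case asymptotic bias $\Lambda$ of $\hat D_\bH$, and shows that the minimax asymptotic error over all estimators is exactly $\Lambda/2$. Finally, Theorem~\ref{th:mix} shows that the obstruction disappears under strong mixing, however slow.

The proofs of Theorems~\ref{th:crit} and~\ref{th:exact} have three ingredients. The first is an identity that removes from a function the part that cancels in time averages. The second is a converse to the bracketing bound: for any given marginals, some ergodic process attains it. The third is a hidden Markov chain with infinitely many time scales, which repeatedly makes an estimator mistake a finite sample for the distribution itself.

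The closest earlier result is due to van Handel \cite{vH13}, who extended the work of Adams and Nobel \cite{AN10,AN12} on which \cite{RM12} relies. His theorem implies that $\hat D_\bH$ is consistent whenever every $\H_k$ is a universal Glivenko--Cantelli class. Our condition is strictly weaker, although its sufficiency is a short deduction from his theorem. The main contribution here is the converse and its exact form: the converse in \cite{vH13} concerns uniform convergence of empirical means, and says nothing about other estimators. For i.i.d.\ data, Aiyer et al.\ \cite{A26} recently characterized by the fat-shattering dimension those integral probability metrics that can be estimated with a distribution-free sample size; see \cite{AHMW26} for optimal rates of uniform convergence. Lower bounds of that kind let the distribution depend on the sample size. Ours hold for a fixed pair of distributions, and by Theorem~\ref{th:mix} they have no i.i.d.\ counterpart. Defeating an estimator on a sequence of time scales is a classical method, used for particular problems in \cite{BR88,OW90,AN98,N99,R10}, and our Lemma~\ref{l:slow} is a version of it.

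{\bf Organisation.} After the notation of Section~\ref{s:def}, we prove the criterion in Section~\ref{s:crit} and find the minimax error in Section~\ref{s:exact}. Section~\ref{s:clust} draws the consequences for the three-sample problem and clustering, and Section~\ref{s:mix} treats mixing processes.

\section{Notation and definitions}\label{s:def}
The domain $\X$ is a nonempty standard Borel space. We write $x_{i..j}$ for $x_i,\dots,x_j$ and $\mu f$ for $\int f\,d\mu$. For a process distribution $\rho$ and a function $h$ on $\X^k$ we put $\rho h:=\E_\rho h(X_{1..k})$, and for a word $x$ of length $n\ge k$ we put
$$
\bar h(x):=\frac1{n-k+1}\sum_{i=1}^{n-k+1}h(x_{i..i+k-1}).
$$
A {\em B-process} is a process of the form $X_t=\psi((\zeta_{t+s})_{s\in\Z})$, with $\psi$ measurable and $\zeta_s$ i.i.d. Such processes are stationary ergodic. An {\em estimator} is any sequence of measurable maps $T_n:\X^n\times\X^n\to\R$; we abbreviate $T_n(X_{1..n},Y_{1..n})$ to $T_n$.

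A set of functions is {\em separable} if it has a countable subset from which each of its elements can be obtained as the pointwise limit of a sequence. Throughout, $\bH=(\H_k)_{k\in\N}$, where $\H_k$ is a nonempty separable set of measurable functions $\X^k\to[0,1]$ and $\H_k'$ is such a countable subset. The weights $w_k$ are positive, with $W:=\sum_kw_k<\infty$.

\begin{definition}[telescope distance and its empirical estimate \cite{RM12}]
$$
D_\bH(\rho_X,\rho_Y):=\sum_{k=1}^\infty w_k\sup_{h\in\H_k}|\rho_Xh-\rho_Yh|,
$$
$$
\hat D_\bH(X_{1..n},Y_{1..m}):=\sum_{k=1}^{\min\{n,m\}}w_k\sup_{h\in\H_k}|\bar h(X_{1..n})-\bar h(Y_{1..m})|.
$$
\end{definition}
We omit the arguments when they are clear. By dominated convergence, neither quantity changes if $\H_k$ is replaced with $\H_k'$. We do not need $D_\bH$ to separate distributions.

A sequence of functions $(g_j)$ on a set $E$ is {\em $\sigma$-independent} if there are levels $a<b$ such that for every $v\in\{0,1\}^\N$ some $x\in E$ satisfies
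\begin{equation}\label{eq:ind}
g_j(x)<a\ \text{ whenever }v_j=0,\qquad g_j(x)>b\ \text{ whenever }v_j=1.
\end{equation}
An {\em $\epsilon$-bracket} for a measure $\mu$ is a set $\{g:f\le g\le f'\}$ with $f,f'$ measurable and $\mu(f'-f)\le\epsilon$. Van Handel's theorem \cite[Theorem~1.3 and Corollary~1.4]{vH13} shows that the following are equivalent for a separable, uniformly bounded set $\G$ of measurable functions on a standard Borel space $E$.
\begin{itemize}
\item[(V1)] $\G$ contains no $\sigma$-independent sequence.
\item[(V2)] For every probability measure $\mu$ and every $\epsilon>0$, finitely many $\epsilon$-brackets cover $\G$.
\item[(V3)] $\sup_{g\in\G}|\frac1n\sum_{t=1}^ng(\xi_t)-\E g(\xi_1)|\to0$ a.s.\ for every stationary ergodic $E$-valued process $\xi$.
\item[(V4)] The same holds for every i.i.d.\ process; that is, $\G$ is a {\em universal Glivenko--Cantelli class}.
\end{itemize}

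\section{A criterion for consistent estimation}\label{s:crit}
The $k$-dimensional marginal of a stationary process is not an arbitrary measure on $\X^k$. For this reason the right condition is imposed on a transform of $\H_k$. Fix any point $o\in\X$, and let $o^i$ denote $o$ repeated $i$ times.

\begin{definition}[padded sums]
For $h\in\H_k$ and $x\in\X^k$, let $\tilde h(x)$ be the sum of the values of $h$ on the $2k-1$ windows of length $k$ in the word $o^{k-1}x\,o^{k-1}$. Put $\tilde\H_k:=\{\tilde h:h\in\H_k\}$.
\end{definition}
Each set $\tilde\H_k$ is again separable and uniformly bounded.

\begin{theorem}\label{th:crit}
The following statements are equivalent.
\begin{itemize}
\item[(a)] For all stationary ergodic $\rho_X,\rho_Y$, whatever the joint distribution of the two samples,
$$\lim_{n,m\to\infty}\hat D_\bH(X_{1..n},Y_{1..m})=D_\bH(\rho_X,\rho_Y)\quad\text{a.s.}$$
\item[(b)] There is an estimator such that $T_n\to D_\bH(\rho_X,\rho_Y)$ in probability whenever $X$ and $Y$ are independent B-processes.
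\item[(c)] None of the sets $\tilde\H_k$, $k\in\N$, contains a $\sigma$-independent sequence.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (c) holds if all the $\H_k$ are universal Glivenko--Cantelli classes, in particular if they are VC classes. Indeed, $\tilde h=\sum_{i=1}^{2k-1}h\circ\pi_i$ for fixed maps $\pi_i:\X^k\to\X^k$. Brackets for $\H_k$ under the average of the measures $\mu\circ\pi_i^{-1}$ therefore give brackets for $\tilde\H_k$ under $\mu$.

The converse is false, even for indicator functions. Let $\X=[0,1]$, $A=[0,1/2)$ and $B=[1/2,1]$. Let $C$ range over the intersections of $A\times B$ with finite unions of rational rectangles, and put
$$h_C(x,y,z):=\I_C(x,y)+\I_{(A\times B)\setminus C}(y,z)\in\{0,1\}.$$
The function $\tilde h_C$ counts the adjacent pairs of the padded word that lie in $A\times B$, so it does not depend on $C$. Adding all the $h_C$ to $\H_3$ thus preserves (c). However, (V4) then fails for the uniform distribution on $A\times B\times\X$, since sets $C$ of arbitrarily small measure cover any finite sample.
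\end{remark}

The proof uses two lemmas. The first is an instance of the familiar device of changing a function by a coboundary with the help of a reference point (see, e.g., \cite{Bowen}).

\begin{lemma}\label{l:cob}
For every $h\in\H_k$ there is a measurable $u:\X^{k-1}\to[0,k-1]$ such that
$$
h(x)=\tilde h(x)-\tilde h(o\,x_{2..k})+h(o^k)+u(x_{2..k})-u(x_{1..k-1}),\qquad x\in\X^k.
$$
\end{lemma}
\begin{proof}
For $y\in\X^{k-1}$ put $u(y):=\sum_{i=1}^{k-1}h(o^{k-i}y_{1..i})$ and $u'(y):=\sum_{i=1}^{k-1}h(y_{i..k-1}o^i)$. Listing the windows gives
$$
\tilde h(x)=u(x_{1..k-1})+h(x)+u'(x_{2..k}),\qquad
\tilde h(o\,x_{2..k})=h(o^k)+u(x_{2..k})+u'(x_{2..k}).
$$
Subtract the second identity from the first.
\end{proof}

For $\theta\in[0,1]^\N$, the {\em $\theta$-chain} is the following stationary process $\omega(t)\in\{0,1\}^\N$, $t\in\Z$. Its coordinates $\omega_j$ are independent Markov chains with uniform marginals. At each step $\omega_j$ is {\em refreshed}, that is, replaced with a new fair bit, with probability $\theta_j$; otherwise it keeps its value. Call $\theta$ {\em $J$-finite} if $\theta_1,\dots,\theta_J>0$ and $\theta_j=0$ for all $j>J$.

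\begin{lemma}\label{l:slow}
Let $V$ be a random element with a fixed distribution, and let $\omega,\omega'$ be $\theta$-chains, all three independent. Let $R_n$ be measurable functions of $V$ and $(\omega(t),\omega'(t))_{|t|\le n}$ with values in a fixed interval $[0,C]$. Suppose that $\delta_J\to0$ and that
$$\limsup_{n\to\infty}\E_\theta R_n\le\delta_J\quad\text{for every $J$ and every $J$-finite $\theta$.}$$
Then $\liminf_n\E_\theta R_n=0$ for some summable $\theta$ with all $\theta_j>0$.
\end{lemma}
\begin{proof}
Put $\theta_1:=1/2$ and $n_0:=1$. Given $\theta_1,\dots,\theta_J$, let $\theta^J:=(\theta_1,\dots,\theta_J,0,0,\dots)$. Choose $n_J>n_{J-1}$ with $\E_{\theta^J}R_{n_J}\le\delta_J+2^{-J}$, and put $\theta_{J+1}:=2^{-J-1}/n_J$. The resulting $\theta$ satisfies $\sum_{j>J}\theta_j\le2^{-J}/n_J$. So, with probability at least $1-4\cdot2^{-J}$, neither chain has a coordinate $j>J$ refreshed in the $2n_J$ steps from $-n_J$ to $n_J$. Conditionally on this event, the two chains are distributed on this time interval as independent $\theta^J$-chains. Hence $\E_\theta R_{n_J}\le\delta_J+(1+4C)2^{-J}\to0$.
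\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Clearly (a) implies (b).

{\em (c) implies (a).} Fix $k$. The $\X^k$-valued processes $(X_{i..i+k-1})_i$ and $(o\,X_{i+1..i+k-1})_i$ are stationary ergodic, so (V3) holds for $\tilde\H_k$ along each of them. Average the identity of Lemma~\ref{l:cob} over the windows of $X_{1..n}$ and subtract its expectation. The constant $h(o^k)$ cancels. The terms with $u$ have total expectation zero, and their average telescopes to at most $(k-1)/(n-k+1)$ in absolute value. Therefore
$$e_k(X,n):=\sup_{h\in\H_k}|\bar h(X_{1..n})-\rho_Xh|\to0\quad\text{a.s.},$$
and likewise for $Y$. For $n,m\ge L$ we have
$$|\hat D_\bH-D_\bH|\le\sum_{k\le L}w_k\big(e_k(X,n)+e_k(Y,m)\big)+\sum_{k>L}w_k.$$
Letting $n,m\to\infty$ and then $L\to\infty$ gives (a).

{\em (b) implies (c).} Let $T_n$ be as in (b), and suppose that $(\tilde h_j)$ is $\sigma$-independent at levels $a<b$, where $h_j\in\H_k$. The pairs $(v,x)$ satisfying \eqref{eq:ind} with $g_j=\tilde h_j$ form a Borel subset of $\{0,1\}^\N\times\X^k$ with a nonempty section at every $v$. By the Jankov--von Neumann theorem such a set has a universally measurable selector \cite[18.1 and 21.10]{Kechris}. Hence there is a Borel map $\phi:\{0,1\}^\N\to\X^k$ such that $x=\phi(v)$ satisfies \eqref{eq:ind} for all $v$ outside a set that is null for fair coin tossing.

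Given a stationary $\{0,1\}^\N$-valued process $\omega$, construct $X$ as follows. Take an independent sequence of fair bits indexed by $\Z$. Call $t$ a {\em marker} if the bit at $t$ is $1$ and the next $2k-2$ bits are $0$. This has probability $p:=2^{1-2k}$, and distinct markers are at least $2k-1$ apart. Put $X_{t..t+k-1}:=\phi(\omega(t))$ for every marker $t$, and fill the other positions with $o$. The window $1..k$ meets the word placed at $t$ exactly when $2-k\le t\le k$, and at most one such $t$ is a marker. Thus for $h\in\H_k$
\begin{equation}\label{eq:mark}
\E h(X_{1..k})=p\,\E\tilde h(\phi(\omega(0)))+(1-(2k-1)p)\,h(o^k).
\end{equation}
Let $X$ and $Y$ be independent copies of this process, built from $\theta$-chains $\omega$ and $\omega'$. If $\theta_j>0$, then $\omega_j(t)$ is the bit drawn at the last refresh up to time $t$, so $\omega_j$ is a stationary coding of an i.i.d.\ process.

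First let $\theta$ be $J$-finite, and condition on the coordinates $j>J$ of both chains, which are constant in time. Conditionally, $X$ and $Y$ are independent B-processes. Almost surely the two chains differ in some coordinate $j>J$, and none of the finitely many states they can visit belongs to the exceptional null set. Applying \eqref{eq:mark} to $h_j$, we see that the distance between the two conditional distributions is at least $c:=w_kp(b-a)>0$. By (b) and dominated convergence, $P_\theta(T_n\le c/2)\to0$.

Now apply Lemma~\ref{l:slow} with $V$ the two sequences of marker bits, $\delta_J=0$, and $R_n:=\I\{T_n\le c/2\}$ for $n\ge k$ (and $R_n:=0$ for $n<k$). We obtain a $\theta$ with all $\theta_j>0$ and $\liminf_nP_\theta(T_n\le c/2)=0$. For this $\theta$, however, $X$ and $Y$ are independent B-processes with the same distribution. So (b) gives $P_\theta(T_n\le c/2)\to1$, a contradiction.
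\end{proof}

\section{Calculating the smallest possible error}\label{s:exact}
When the criterion fails, it remains to find how close to $D_\bH$ one can get. The answer is expressed through distributions on finite words, without reference to processes or estimators.

Let $\G$ be a nonempty, countable, uniformly bounded set of measurable functions on a standard Borel space $E$. For nonempty $S\subset\G$, let $\sup S$ and $\inf S$ denote its pointwise envelopes. For probability measures $\mu,\mu'$ on $E$ put
$$
d_\G(\mu,\mu'):=\sup_{g\in\G}(\mu g-\mu'g),\qquad
d^*_\G(\mu,\mu'):=\inf_{\G=S_1\cup\dots\cup S_r}\ \max_{i\le r}\big(\mu(\sup S_i)-\mu'(\inf S_i)\big),
$$
where the infimum is over all finite covers by nonempty subsets. Clearly $d^*_\G\ge d_\G$.

\begin{definition}[bracketing gap]
Let $\G_L$ be the set of functions $\sum_{k=1}^Lw_ks_k\bar h_k$ on $\X^L$, where $h_k\in\H_k'$ and $s_k\in\{-1,1\}$. Define
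$$\Lambda_L:=\sup_{\mu,\mu'}\big(d^*_{\G_L}(\mu,\mu')-d_{\G_L}(\mu,\mu')\big),$$
the supremum being over all pairs of probability measures on $\X^L$.
\end{definition}

\begin{theorem}\label{th:exact}
The limit $\Lambda:=\lim_{L\to\infty}\Lambda_L$ exists, and the following statements hold.
\begin{itemize}
\item[(i)] For all stationary ergodic $\rho_X,\rho_Y$, whatever the joint distribution of the two samples,
$$D_\bH\le\liminf_{n,m\to\infty}\hat D_\bH\le\limsup_{n,m\to\infty}\hat D_\bH\le D_\bH+\Lambda\quad\text{a.s.}$$
In particular, the asymptotic error of $\hat D_\bH-\Lambda/2$ is at most $\Lambda/2$.
\item[(ii)] For every estimator and every $e<\Lambda/2$ there is a stationary ergodic process $(X_t,Y_t)_{t\in\N}$ such that
$$\limsup_{n\to\infty}P\big(|T_n-D_\bH(\rho_X,\rho_Y)|>e\big)>0.$$
\end{itemize}
\end{theorem}

\begin{remark}
No $\Lambda'<\Lambda$ can replace $\Lambda$ in (i), since $\hat D_\bH-\Lambda'/2$ would then contradict (ii). Hence the conditions of Theorem~\ref{th:crit} are also equivalent to $\Lambda=0$. As in \cite{RM12}, the two samples are allowed to depend on each other. The proof of (ii) uses this freedom, and we do not claim the same constant for independent samples.
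\end{remark}

\subsection{A process that attains the bracketing bound}
\begin{lemma}\label{l:att}
For all $E,\G,\mu,\mu'$ as above there is a stationary ergodic process $(\xi_t,\eta_t)_{t\in\Z}$ with $\xi_0\sim\mu$ and $\eta_0\sim\mu'$ such that
$$
\Psi_n:=\sup_{g\in\G}\frac1n\sum_{t=1}^n\big(g(\xi_t)-g(\eta_t)\big)\to d^*_\G(\mu,\mu')\quad\text{a.s.}
$$
\end{lemma}

\begin{remark}
Take $\mu'=\mu$, and note that $d^*_\G(\mu,\mu)=0$ exactly when finitely many $\epsilon$-brackets for $\mu$ cover $\G$ for every $\epsilon>0$. The lemma thus shows that (V2) and (V3) are equivalent for each marginal distribution $\mu$ separately. This is false for (V4) \cite{AN13}, so an i.i.d.\ process would not do. Step~1 below is a variant of the weakly dense sets of \cite{vH13}, and Step~3 adapts the classical proof that ergodic measures are generic \cite{Parth}.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{l:att}]
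Write $d^*:=d^*_\G(\mu,\mu')$.

{\em Step 1: two envelopes.} Call $S\subset\G$ small if it is empty or $\mu(\sup S)-\mu'(\inf S)<d^*$. By definition, $\G$ is not a finite union of small sets. So there is an ultrafilter $\U$ on $\G$ containing the complement of every small set. Let $g^+$ be the $\mu$-essential infimum of the family $\{\sup S:S\in\U\}$, and let $g^-$ be the $\mu'$-essential supremum of the family $\{\inf S:S\in\U\}$. Fix bounded measurable versions of both. Since $\U$ is closed under finite intersections, there are decreasing $S_r\in\U$ with $\sup S_r\downarrow g^+$ $\mu$-a.e.\ and $\inf S_r\uparrow g^-$ $\mu'$-a.e. No $S_r$ is small, so
\begin{equation}\label{eq:env}
\mu g^+-\mu'g^-\ge d^*.
\end{equation}
Let $\epsilon>0$ and $\mu(A)>0$. The set of those $g\in\G$ with $g\le g^+-\epsilon$ $\mu$-a.e.\ on $A$ is not in $\U$: it is countable, so its upper envelope would satisfy the same inequality. Its complement is therefore in $\U$. The same argument applies to $g^-$. Finite intersections of members of $\U$ are nonempty. Hence, for any sets $A_1,\dots,A_M$ of positive $\mu$-measure and $A_1',\dots,A_M'$ of positive $\mu'$-measure, a single $g\in\G$ satisfies
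\begin{equation}\label{eq:hit}
\mu(A_t\cap\{g>g^+-\epsilon\})>0,\qquad \mu'(A_t'\cap\{g<g^-+\epsilon\})>0,\qquad t=1..M.
\end{equation}

{\em Step 2: a coupling.} Let $B_{M,\epsilon}\subset E^{2M}$ be the measurable set of those $(x_t,y_t)_{t\le M}$ for which some $g\in\G$ satisfies $g(x_t)>g^+(x_t)-\epsilon$ and $g(y_t)<g^-(y_t)+\epsilon$ for all $t\le M$. We claim that any finite measures $\nu_t\ll\mu$ and $\nu_t'\ll\mu'$, $t\le M$, all of the same mass, are the $2M$ marginals of a measure concentrated on $B_{M,\epsilon}$.

Consider the measures concentrated on $B_{M,\epsilon}$ whose marginals are dominated by the given ones, ordered setwise. The supremum of a chain of such measures is again such a measure, so there is a maximal one. Subtract its marginals from the $\nu_t,\nu_t'$. The $2M$ remainders have the same mass; suppose it is positive. Let $A_t,A_t'$ be the sets on which their densities with respect to $\mu,\mu'$ are positive, and choose $g$ by \eqref{eq:hit}. Each of the $2M$ intersections in \eqref{eq:hit} has positive measure under the corresponding remainder. The product of the remainders restricted to these intersections is thus a nonzero measure on $B_{M,\epsilon}$. Adding a small multiple of it contradicts maximality, and the claim follows.

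{\em Step 3: a category argument.} Since $\G$ is countable, $E$ has a Polish topology with the same Borel sets in which all $g\in\G$ are continuous \cite[13.11]{Kechris}. Fix a compatible metric. Let $\K$ be the set of stationary distributions on $(E^2)^\Z$ with $\xi_0\sim\mu$ and $\eta_0\sim\mu'$. It is nonempty and weakly closed, hence a Polish space. As $\Psi_n$ is bounded and lower semicontinuous, the sets
$$O_{n,\epsilon}:=\{Q\in\K:\E_Q\Psi_n>d^*-3\epsilon\}$$
are open in $\K$. The ergodic distributions form a $G_\delta$ subset of $\K$. To see this, take a countable family of bounded continuous functions on $(E^2)^\Z$ that separates probability measures. By the ergodic theorem and ergodic decomposition, $Q$ is ergodic if and only if, for each of these functions, the variances of its time averages have infimum zero. Each variance is continuous in $Q$.

We show that the ergodic members of $O_{n,\epsilon}$ are dense in $\K$. Take $Q\in\K$ and $M>n$. Partition $E$ into countably many Borel sets of diameter at most $1/M$, and $E^{2M}$ into their products. Restrict the $Q$-distribution of $(\xi_t,\eta_t)_{t=1..M}$ to one product cell. By Step~2, this restriction can be replaced with a measure on $B_{M,\epsilon}$ having the same $2M$ marginals, which is then concentrated on the same cell. Let $P_M$ be the sum of these replacements over all cells. Concatenate independent blocks with distribution $P_M$, shift the result by an independent uniform element of $\{0,\dots,M-1\}$, and call its distribution $Q_M$.

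The marginals of $P_M$ are $\mu$ and $\mu'$, so $Q_M\in\K$. Also, $Q_M$ is ergodic, being a factor of a tower of constant height over an i.i.d.\ process. A block of $Q$ and a block with distribution $P_M$ can be coupled so as to lie in the same cell, and a fixed window lies inside one block with probability tending to~1. Hence $Q_M\to Q$ weakly. Finally, if the window $1..n$ lies inside one block, then
$$\Psi_n\ge\frac1n\sum_{t=1}^n\big(g^+(\xi_t)-g^-(\eta_t)\big)-2\epsilon.$$
Conditioning on the shift and using \eqref{eq:env}, we get $\E_{Q_M}\Psi_n\ge d^*-2\epsilon-O(n/M)$. So $Q_M\in O_{n,\epsilon}$ for large $M$.

By Baire's theorem, some ergodic $Q$ lies in all the sets $O_{n,1/i}$, $n,i\in\N$. Then $\E_Q\Psi_n\ge d^*$ for all $n$. The sequence $n\Psi_n$ is subadditive, so Kingman's theorem \cite{Kingman} gives $\Psi_n\to\inf_n\E_Q\Psi_n\ge d^*$ a.s. The opposite inequality follows by applying the ergodic theorem to the envelopes of the sets in a finite cover of $\G$.
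\end{proof}

\subsection{Upper and lower bounds on the error}
\begin{proof}[Proof of Theorem~\ref{th:exact}]
Put $\epsilon_L:=2\sum_kw_k\min\{1,k/L\}$, which tends to $0$. Note that
\begin{equation}\label{eq:dG}
d_{\G_L}(\nu,\nu')=\sum_{k\le L}w_k\sup_{h\in\H_k}|\nu\bar h-\nu'\bar h|.
\end{equation}

{\em Step 1: the upper bound.} The ergodic theorem, applied to one nearly optimal function from each of finitely many $\H_k$, gives $\liminf\hat D_\bH\ge D_\bH$. For the other direction fix $L$. Let $\mu,\mu'$ be the $L$-dimensional marginals of $\rho_X,\rho_Y$, and let $\hat\mu_n,\hat\mu_m'$ be the empirical distributions of the windows of length $L$ in the two samples. For $h\in\H_k$ with $k\le L$, both $\hat\mu_n\bar h$ and $\bar h(X_{1..n})$ are convex combinations of the values $h(X_{i..i+k-1})$. In the former, all but at most $2L$ of the weights equal $1/(n-L+1)$. So the two differ by $O(L/n)$, uniformly in $h$. By \eqref{eq:dG}, for every finite cover $(S_i)$ of $\G_L$,
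$$
\hat D_\bH\le d_{\G_L}(\hat\mu_n,\hat\mu_m')+\epsilon_L+o(1)
\le\max_i\big(\hat\mu_n(\sup S_i)-\hat\mu_m'(\inf S_i)\big)+\epsilon_L+o(1).
$$
Apply the ergodic theorem to each sample separately, along a sequence of covers approaching the infimum. Since $d_{\G_L}(\mu,\mu')\le D_\bH$, we obtain
$$\limsup\hat D_\bH\le d^*_{\G_L}(\mu,\mu')+\epsilon_L\le D_\bH+\Lambda_L+\epsilon_L\quad\text{a.s.}$$
This proves (i) with $\underline\Lambda:=\liminf_L\Lambda_L$ in place of $\Lambda$.

In Steps 2--4 we suppose that an estimator and a number $e$ satisfy
\begin{equation}\label{eq:good}
P(|T_n-D_\bH(\rho_X,\rho_Y)|>e)\to0\quad\text{for every stationary ergodic }(X_t,Y_t)_{t\in\N},
\end{equation}
and deduce that $2e\ge\limsup_L\Lambda_L$. Fix $L$, probability measures $\mu,\mu'$ on $\X^L$, and $\epsilon>0$. Write $d:=d_{\G_L}(\mu,\mu')$, $d^*:=d^*_{\G_L}(\mu,\mu')$ and
$$c:=d^*-\epsilon_L-e-\epsilon.$$

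{\em Step 2: from words to time series.} Let $Z$ be a stationary process with values in $\X^L\times\X^L$, and let $\nu,\nu'$ be the distributions of the two components of $Z_0$. Concatenate the first components of $Z_0,Z_1,\dots$ into one sequence and the second components into another. Delete the first $U$ symbols of both, where $U$ is uniform on $\{0,\dots,L-1\}$ and independent of $Z$. The resulting process $(X_t,Y_t)$ is stationary. If $Z$ is ergodic then so is $(X_t,Y_t)$, as a factor of a tower over $Z$. A window of length $k\le L$ lies inside one word with probability $1-(k-1)/L$, and its position in that word is then uniform. So $|\rho_Xh-\nu\bar h|\le k/L$ for $h\in\H_k$, and likewise for $Y$. By \eqref{eq:dG},
\begin{equation}\label{eq:conc}
|D_\bH(\rho_X,\rho_Y)-d_{\G_L}(\nu,\nu')|\le\epsilon_L.
\end{equation}

{\em Step 3: a slow walk along a bad sample.} Take $(\xi,\eta)$ from Lemma~\ref{l:att} for $\G_L,\mu,\mu'$, and an independent $\theta$-chain $\omega$ with summable $\theta$. Put
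$$\tau(t):=\sum_j2^{j-1}\big(\omega_j(t)-\omega_j(0)\big),\qquad Z_t:=(\xi_{\tau(t)},\eta_{\tau(t)}).$$
By the Borel--Cantelli lemma, the sum a.s.\ has finitely many nonzero terms; otherwise set $\tau(t):=0$. The process $Z$ is stationary. Indeed, $\tau(t+1)-\tau(1)$ is the value of $\tau(t)$ for the shifted chain, and, given $\omega$, shifting $(\xi,\eta)$ by $\tau(1)$ does not change its distribution. Obtain $X$ and $Y$ from $Z$ as in Step~2.

List $\G_L$ as $g_1,g_2,\dots$, with repetitions if necessary. Put $f_i(x,y):=g_i(x)-g_i(y)-(\mu g_i-\mu'g_i)$ and
$$R_n:=\I\{T_n\le c\}+\sum_i2^{-i}\Big|\frac1n\sum_{t=1}^nf_i(Z_t)\Big|.$$
These are uniformly bounded functions of $V:=(\xi,\eta,U)$ and $(\omega(t))_{|t|\le n}$. We check the assumption of Lemma~\ref{l:slow}.

Let $\theta$ be $J$-finite. Then $\tau(t)=\kappa(t)-\kappa(0)$, where $\kappa(t):=\sum_{j\le J}2^{j-1}\omega_j(t)$ is a stationary irreducible Markov chain with uniform distribution on $\{0,\dots,2^J-1\}$. The process $\zeta_s:=(\xi_{s-\kappa(0)},\eta_{s-\kappa(0)})$ has the distribution of $(\xi,\eta)$ and is independent of $(\omega,U)$. Moreover, $Z_t=\zeta_{\kappa(t)}$. So, conditionally on $\zeta$, the process $Z$ is stationary ergodic, and its marginal is the empirical distribution of $\zeta_0,\dots,\zeta_{2^J-1}$. Let $\nu_J,\nu_J'$ be the two marginals of this empirical distribution. Then $d_{\G_L}(\nu_J,\nu_J')$ is distributed as $\Psi_{2^J}$. When it exceeds $d^*-\epsilon$, the distance between the conditional distributions of $X$ and $Y$ exceeds $c+e$, by \eqref{eq:conc}. In that case \eqref{eq:good} gives $P(T_n\le c\mid\zeta)\to0$. By the ergodic theorem for $\kappa$ and dominated convergence,
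$$
\limsup_n\E_\theta R_n\le\delta_J:=P(\Psi_{2^J}\le d^*-\epsilon)+\sum_i2^{-i}\,\E\Big|2^{-J}\sum_{s=1}^{2^J}f_i(\xi_s,\eta_s)\Big|.
$$
The numbers $\delta_J$ do not depend on $\theta$. They tend to $0$ by Lemma~\ref{l:att} and the ergodicity of $(\xi,\eta)$.

{\em Step 4: passing to an ergodic component.} Lemma~\ref{l:slow} gives a summable $\theta$ for which $R_n\to0$ a.s.\ along some deterministic subsequence. This event depends only on $(Z,U)$. Hence it has probability~1 when $Z$ is drawn from a suitable ergodic component of its distribution, with $U$ still uniform and independent. Fix such a component, and let $\nu,\nu'$ be its marginals as in Step~2. The second term of $R_n$ and the ergodic theorem give $\nu g_i-\nu'g_i=\mu g_i-\mu'g_i$ for all $i$. So $d_{\G_L}(\nu,\nu')=d$, and $D_\bH\le d+\epsilon_L$ by \eqref{eq:conc}. The first term of $R_n$ gives $P(T_n>c)\to1$ along the subsequence. Now \eqref{eq:good} forces $c\le D_\bH+e\le d+\epsilon_L+e$, that is,
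$$2e\ge d^*-d-2\epsilon_L-\epsilon.$$
As $\epsilon,\mu,\mu'$ and $L$ were arbitrary, $2e\ge\limsup_L\Lambda_L$.

Finally, by Step~1 the estimator $\hat D_\bH-\underline\Lambda/2$ satisfies \eqref{eq:good} for every $e>\underline\Lambda/2$. Hence $\underline\Lambda\ge\limsup_L\Lambda_L$, so the limit $\Lambda$ exists, and both (i) and (ii) follow.
\end{proof}

\subsection{Gaussian kernels}
\begin{corollary}
Let $\X=[0,1]$, and let $\H_k$ consist of the indicators of the sets $\{f>0\}$, where $f$ is a constant plus an element of the reproducing kernel Hilbert space of a Gaussian kernel on $\X^k$. Then $\Lambda=W$. Thus no estimator has a smaller worst-case asymptotic error than the constant $W/2$.
\end{corollary}
\begin{proof}
These functions $f$ are continuous on a compact set, so they have a countable subset that is dense in the uniform norm. Choosing $f_n$ in it with $f-2/n<f_n<f$, we get $\I\{f_n>0\}\to\I\{f>0\}$ pointwise. So $\H_k$ is separable. Gaussian Gram matrices of distinct points are invertible, so $\H_k$ shatters every finite set. For two independent i.i.d.\ uniform samples, all windows of a given length are a.s.\ distinct. Hence $\hat D_\bH\to W$ while $D_\bH=0$, and $\Lambda\ge W$ by (i). The constant $W/2$ never errs by more than $W/2$, so $\Lambda\le W$ by (ii).
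\end{proof}
In particular, a regularized SVM with this kernel cannot estimate this distance consistently for all stationary ergodic distributions, however the regularization is tuned. It may still estimate a different distance that is useful for clustering.

\section{The three-sample problem and clustering}\label{s:clust}
Suppose that $N$ samples are generated by $K$ different distributions. The target clustering groups together the samples that have the same distribution. In the three-sample problem $N=3$, the first two samples have different distributions, and the third has to be matched with one of them. The next statement extends Theorems~2--4 of \cite{RM12}, in which $\Lambda=0$, to arbitrary $\bH$.

\begin{theorem}\label{th:clust}
Let the $K$ distributions be stationary ergodic, with all pairwise distances $D_\bH$ greater than $\Lambda$. Then with probability~1, once all the samples are long enough, average linkage and farthest point clustering with $K$ clusters and distance $\hat D_\bH$ return the target clustering. Likewise, choosing the $\hat D_\bH$-nearest sample eventually solves the three-sample problem.
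\end{theorem}
\begin{proof}
Take $c$ strictly between $\Lambda$ and the smallest pairwise distance. By Theorem~\ref{th:exact}(i), eventually $\hat D_\bH<c$ within target clusters and $\hat D_\bH>c$ between them. This settles the three-sample problem. Average linkage then merges only parts of the same target cluster as long as more than $K$ clusters remain. Farthest point clustering selects one centre in each target cluster and assigns every sample to the centre of its own cluster.
\end{proof}

\section{Estimation under mixing}\label{s:mix}
It is natural to ask whether the B-processes in Theorem~\ref{th:crit}(b) can be replaced with processes satisfying one of the usual mixing conditions. They cannot, already for the weakest of these conditions.

\begin{definition}[strong mixing]
A stationary distribution $\rho$ is strongly mixing if
$$\alpha(q):=\sup_{s\in\N}\ \sup_{A\in\sigma(X_{1..s}),\,B\in\sigma(X_{s+q..\infty})}|\rho(A\cap B)-\rho(A)\rho(B)|\to0\quad\text{as }q\to\infty.$$
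\end{definition}
List $\H_k'$ as $h_{k,1},h_{k,2},\dots$, with repetitions if necessary. For $n\ge2$ put $r:=\lceil(\log n)^{1/5}\rceil$ and
$$T_n:=\sum_{k\le r}w_k\max_{i\le r}|\bar h_{k,i}(X_{1..n})-\bar h_{k,i}(Y_{1..n})|.$$

\begin{theorem}\label{th:mix}
For every $\bH$ and all strongly mixing $\rho_X,\rho_Y$, whatever the joint distribution of the two samples, $\E|T_n-D_\bH(\rho_X,\rho_Y)|\to0$.
\end{theorem}
\begin{remark}
The coefficients $\alpha(q)$ may decay arbitrarily slowly, so a union bound over the $r^2$ functions is not available. Under the stronger assumption of absolute regularity one could couple with independent blocks, as in \cite{ND93}. We use instead two standard devices, a pigeonhole argument over scales and a randomly shifted grid.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{th:mix}]
By monotone convergence, $\sum_{k\le r}w_k\max_{i\le r}|\rho_Xh_{k,i}-\rho_Yh_{k,i}|\to D_\bH$. Let $F_t\in\R^{r^2}$ have the coordinates $h_{k,i}(X_{t..t+k-1})-\rho_Xh_{k,i}$, $k,i\le r$, and let $A(s,m):=\frac1m\sum_{t=s+1}^{s+m}F_t$. The coordinates of $A(0,n)$ are within $r/n$ of $\bar h_{k,i}(X_{1..n})-\rho_Xh_{k,i}$. The same argument will apply to $Y$, so it is enough to show that $\E\|A(0,n)\|_\infty\to0$.

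Put $v_m:=\E\|A(0,m)\|_2^2\in[0,r^2]$. Stationarity and the parallelogram identity give
$$\E\|A(0,m)-A(m,m)\|_2^2=4(v_m-v_{2m}).$$
Sum this over the powers of two $m\in[n^{1/3},n^{2/3}]$. The sum telescopes, so for one such $m$ the left-hand side is $O(r^2/\log n)$. For this $m$ put $q:=\lceil n^{1/6}\rceil$, $A:=A(0,m)$ and $A':=A(m+q,m)$. Since $\|\cdot\|_1\le r\|\cdot\|_2$ and $\|A(m,m)-A'\|_\infty\le q/m$,
$$\gamma_n:=\E\|A-A'\|_1\le O\big(r^2/\sqrt{\log n}\big)+r^2q/m\to0.$$

Fix $\epsilon>0$. A uniformly shifted grid of cubes of side $\epsilon$ separates two points $x,y$ with probability at most $\|x-y\|_1/\epsilon$. So for some fixed grid, $A$ and $A'$ lie in the same cube with probability $\pi\ge1-\gamma_n/\epsilon$. Let $p_j$ be the probability that $A$ lies in the $j$th cube. Form a set $C$ by including each cube independently with probability $1/2$. The average over $C$ of
$$P(A\in C,\,A'\in C)-P(A\in C)P(A'\in C)$$
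equals $(\pi-\sum_jp_j^2)/4$. For large $n$ each such difference is at most $\alpha(q-r)$, because $A$ depends only on $X_{1..m+r-1}$ and $A'$ only on $X_{m+q+1..\infty}$. Hence
$$\sum_jp_j^2\ge1-\gamma_n/\epsilon-4\alpha(q-r)\to1.$$
Let $A''$ be an independent copy of $A$. It has mean zero, and it lies in the same cube as $A$ with probability $\sum_jp_j^2$. Also $\|A-A''\|_\infty\le1$. By Jensen's inequality,
$$\E\|A\|_\infty\le\E\|A-A''\|_\infty\le\epsilon+o(1).$$
Splitting $1..n$ into blocks of length $m$ gives $\E\|A(0,n)\|_\infty\le\E\|A\|_\infty+m/n\le\epsilon+o(1)$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
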